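\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{nameref,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{flushleft}
{\Large\textbf{Removing the exponent from the success bound for Las Vegas sampling of random $k$-SAT}}
\end{flushleft}
\begin{center}
Claude\\
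Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A satisfying assignment can be sampled by fixing the variables in random order, each according to
an estimate of its conditional marginal. Dias showed that such a trial succeeds with probability at
least $e^{-K}$, where $K$ is the total Kullback--Leibler error of the estimates, in nats. We show
that on random $k$-SAT the exponent can be replaced by a constant. Passing the estimates through $T$
rounds of a self-avoiding form of belief propagation lowers their expected cost from $K$ to
$\lambda^TK+O(1)$, with $\lambda<1$. This holds for every $k\ge30$ up to clause density $c\,2^k/k$,
which is the best possible order, and for random 3-SAT up to density $1/2$. In both ranges we obtain,
with no hypothesis, a polynomial-time trial that succeeds with constant probability and whose
output is within constant divergence of uniform. For 3-SAT this proves Dias's conjecture up to
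density $1/2$, with a bounded cost where a logarithmic one was conjectured. It was previously known
only below $1/6$, where the formula has no giant component.

\section*{Introduction}\label{sec:intro}

Decimation builds a solution of a Boolean formula by giving values to the variables one after
another. If each value is drawn from its exact conditional marginal, the result is a uniform
solution. An efficient algorithm has to use estimates, and their errors accumulate over the $n$
steps.

Dias~\cite{Dias} measured the accumulated error by a cost $K$: the expected sum of the divergences
between true and estimated marginals, along the run that produces a uniform solution. The main
theorem of~\cite{Dias} says that one trial succeeds with probability at least $e^{-K}$, or $2^{-K}$
with $K$ in bits. This gives polynomial time when $K=O(\log n)$, which requires an error of order
$\log n/n$ per decision. Dias conjectured that a polynomial-time estimator with this accuracy exists
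for random 3-SAT throughout the satisfiable phase, and noted that no proof was known at any density
$\alpha\ge1/6$.

Our main theorem (Theorem~\ref{thm:main}) improves the success bound on random formulas. We refine
the estimates before using them, and each round of refinement multiplies the exponent by a constant
$\lambda<1$, up to a bounded additive term. After $O(\log K)$ rounds, which take $K^{O(1)}$ calls to
the original estimator per decision on average, the exponent is bounded. The exponential dependence
on $K$ becomes polynomial, so even a fair coin is an adequate starting point.

Much is known about sampling and counting by other methods when $k$ is large. Chen, Lonkar, Wang,
Yang and Yin reached density $2^k/\mathrm{poly}(k)$~\cite{CLWYY}. Galanis, \v Stefankovi\v c and
Zhang~\cite{GSZ} and Wang, Yin, Yu and Zhang~\cite{WYYZ} sample up to the reconstruction threshold,
about $2^k\ln k/k$, and He, Li and Yang count up to condensation~\cite{HLY}. The last three algorithms
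insert clauses into a formula in which no variable is fixed. None of these guarantees bounds $K$,
which concerns marginals after a linear number of values have been fixed and many clauses have
become short. The difference matters: belief-propagation-guided decimation fails above a constant
multiple of $2^k/k$~\cite{Coj17}, and its marginals are wrong there~\cite{CP12}. The unit clause rule
finds some solution at densities of this order~\cite{CF90}, but does not attempt to estimate
marginals. For $k=3$, the analyses of marginals by correlation decay rely on Gibbs
uniqueness~\cite{MS07}, which is proved in~\cite{CCG} for $\alpha<0.4477$.

The proof uses several known ideas. The refinement follows self-avoiding walks, as in
Weitz~\cite{Wei06}, but without his boundary conditions. The analysis is a cavity induction in the
manner of Talagrand~\cite{Tal01}. Correlations are charged to the pinning lemma~\cite{Mon08,RT12}, as
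Dias proposed; Coja-Oghlan and Perkins~\cite{CoP} combined pinning with the cavity method without
rates. A clause is treated as a noisy channel, as in information percolation~\cite{PW20}.
Cancellation over literal signs in a recursion on deleted variables also drives~\cite{HLY}. What has
to be added is an error bound of order $1/n$ per step, under hard constraints, when the fixed values
come from a solution and hence depend on the signs. The usual comparison with the planted
model~\cite{ACO08} loses an exponential factor and cannot give this.

The contributions are as follows.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{A success bound with a contracting exponent} (Theorem~\ref{thm:main}). The cost $K$ is
replaced by $\lambda^TK+O(1)$, for $k\ge30$ and $\alpha\le c\,2^k/k$, and for $k=3$ and
$\alpha\le1/2$. The order $2^k/k$ cannot be improved (Remark~\ref{rem:limits}).
\item \emph{Bounded cost, unconditionally} (Corollary~\ref{cor:main}). In both ranges a
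polynomial-time estimator has $K$ bounded in probability. In particular, the conjecture
of~\cite{Dias} holds for $\alpha\le1/2$.
\item \emph{A family of success bounds for every formula} (Proposition~\ref{prop:success}). This
elementary extension has $e^{-K}$ as a limiting case and tolerates rare runs with large errors.
\end{enumerate}

The conjecture remains open above $1/2$. Our estimator differs from the warm-started belief
propagation of~\cite{Dias}, and the degree of its running time grows with $k$. We do not extend the
densities at which solutions can be sampled by other means, and we have not optimised $c$.

Section~``\nameref{sec:trial}'' states the results. Section~``\nameref{sec:round}'' derives the
contraction from two conditions, which Sections~``\nameref{sec:large}'' and~``\nameref{sec:three}''
verify.

\section*{Las Vegas sampling with refined marginals}\label{sec:trial}

Logarithms are natural, and $\E[X;A]$ means $\E[X\one_A]$. A satisfiable formula $G$ has $Z(G)$
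solutions, with uniform law $U_G$. For a list $J$ of clauses, $U_G(J)$ is the probability that they
all hold. A \emph{random clause} is a uniform ordered tuple of distinct variables with independent
uniform signs. The formula $F_n(\alpha)$ has $m=\lfloor\alpha n\rfloor$ independent random
$k$-clauses on a set $V$ of $n$ variables. We take $n$ large, let implicit constants depend on $k$,
and put
\[
\kappa=2^{1-k},\qquad \eta=n^{-2},\qquad c=10^{-7}.
\]

We recall the trial of~\cite{Dias}. A \emph{sound closure}, such as unit propagation, extends a
partial assignment by values shared by all solutions that agree with it. It reports failure whenever
a clause is falsified, and never while such a solution exists. The trial draws $r$, consisting of a
uniform order of the variables and a seed. When it reaches a variable $v$ that is not yet set, a
\emph{decision}, it draws a value from an estimate $\hat\mu_v$ and applies the closure. Let $p(F)$ be
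the probability that it outputs a solution of $F$.

Draw $\sigma\sim U_F$ independently of $r$, and follow the run whose decisions agree with $\sigma$.
Let $\mu_v$ be the law of $\sigma_v$ given the past of that run. The cost is
$K(F)=\E\sum_v\KL(\mu_v\|\hat\mu_v)$, summed over decisions. For $\beta>1$ define also the random
R\'enyi cost
\[
\Lambda_\beta=\sum_vD_v,\qquad
D_v=\frac1{\beta-1}\ln\sum_{b:\,\mu_v(b)>0}\mu_v(b)^\beta\hat\mu_v(b)^{1-\beta}.
\]

\begin{proposition}[Success bounds for every formula]\label{prop:success}
For every satisfiable $F$, sound closure, estimator and $\beta>1$,
\[
p(F)\ge e^{-K(F)}\qquad\text{and}\qquad
p(F)\ge\bigl(\E\,e^{-(\beta-1)\Lambda_\beta/\beta}\bigr)^{\beta/(\beta-1)}.
\]
\end{proposition}

\begin{proof}
Let $P_r(\sigma)$ be the probability of the output $\sigma$ given $r$. By soundness and the chain
rule, $X=P_r(\sigma)/U_F(\sigma)$ equals $\prod_v\hat\mu_v(\sigma_v)/\mu_v(\sigma_v)$. Thus
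$\E X=p(F)$ and $\E\ln X=-K(F)$, and Jensen's inequality gives the first bound. Let
\[
M=\prod_v\bigl(e^{-D_v}\mu_v(\sigma_v)/\hat\mu_v(\sigma_v)\bigr)^{\beta-1},
\]
where a factor is $0$ if $D_v=\infty$. Each factor has conditional mean at most $1$, so $\E M\le1$.
Apply H\"older's inequality to $e^{-(\beta-1)\Lambda_\beta/\beta}=M^{1/\beta}X^{(\beta-1)/\beta}$.
\end{proof}

The first bound is Dias's theorem. The second is a sequential form of the R\'enyi change of
measure~\cite{BGLR}, and tends to the first as $\beta\to1$ when the estimates are bounded away from
$0$. If the estimates are exact except on runs of total probability $\delta$, letting
$\beta\to\infty$ gives $p(F)\ge1-\delta$, although $K(F)$ may be infinite. Neither bound is polynomial
when typical runs have linear cost. For that case we change the estimates.

\begin{definition}[Rules and their cost]
A \emph{rule} $q$ assigns a law $q(G,\rho,v)$ on $\{0,1\}$ to each formula $G$, partial assignment
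$\rho$ and variable $v$. If $\rho$ sets $v$, this law is the point mass at $\rho(v)$. Let $G$ be
satisfiable, on $N$ variables. By \emph{$s$ pins of $G$} we mean the restriction $\rho$ of
$\sigma\sim U_G$ to an independent uniform set of $s$ variables. With $v$ a uniform unpinned variable,
put
\[
e_s(G,q)=\E\,\KL\bigl(U_G(\sigma_v=\cdot\mid\rho)\,\big\|\,q(G,\rho,v)\bigr),\qquad
e_N(G,q)=0,\qquad K(G,q)=\sum_{s=0}^{N}e_s(G,q).
\]
\end{definition}

The trial \emph{guided by $q$} uses $\hat\mu_v=q(F,\rho,v)$, where $\rho$ consists of the values of
the variables before $v$ in the order. A sound closure does not change the true marginals and only
removes decisions. So this trial has $K(F)\le K(F,q)$, whatever the closure.

To \emph{smooth} a rule is to replace each probability $x$ at an unpinned variable by
$(1-2\eta)x+\eta$. This raises a divergence by at most $4\eta$ and caps it at $2\ln n$.

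\begin{definition}[Refinement]\label{def:refine}
Let $q_0$ be $q$, smoothed. Given $F$, $\rho$ and an unpinned $v$, let $F-v$ be $F$ without $v$ and
the clauses containing it. For $b\in\{0,1\}$, let $J_b$ list the clauses in which $v=b$ falsifies the
literal of $v$, with that literal removed. Let $Q$ be the product of the laws $q_t(F-v,\rho,w)$ over
$w\ne v$, and put
\[
\hat W_b=\prod_{a\in J_b}Q(a\text{ holds}).
\]
Then $q_{t+1}(F,\rho,v)$ is the law proportional to $(\hat W_0,\hat W_1)$, smoothed. It is uniform if
both weights vanish.
\end{definition}

Call a random formula \emph{admissible} if it has a fixed number $M\le m$ of independent random
$k$-clauses, on a fixed subset of $V$ of size at least $n-\ln^2n$. Let $\bar K(q)$ be the largest
value of $\E[K(G,q);G\text{ satisfiable}]$ over admissible $G$.

\begin{theorem}[Success bound after refinement]\label{thm:main}
Suppose that either
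\begin{enumerate}[label=(\alph*)]
\item $k\ge30$, $\alpha\le c\,2^k/k$ and $\lambda=1/2$, or
\item $k=3$, $\alpha\le1/2$ and $\lambda=0.99$.
\end{enumerate}
There are a constant $C$ and a class $\cG$ of satisfiable formulas, containing $F=F_n(\alpha)$ with
probability $1-o(1)$, such that for every rule $q$ and every $T\le\ln^2n$,
\begin{equation}\label{eq:main}
\E\bigl[K(F,q_T);\,F\in\cG\bigr]\le\lambda^T\bar K(q)+C.
\end{equation}
Hence, for every sound closure and $\epsilon>0$, with probability at least $1-\epsilon-o(1)$ over
$F$, the trial guided by $q_T$ has
\[
p(F)\ge\exp\bigl(-(\lambda^T\bar K(q)+C)/\epsilon\bigr).
\]
\end{theorem}

The last assertion follows from~\eqref{eq:main} by Markov's inequality and
Proposition~\ref{prop:success}. The next three sections prove~\eqref{eq:main}.

\begin{corollary}[Bounded cost]\label{cor:main}
In both ranges there are a polynomial-time estimator and a constant $C'$ such that, for every sound
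closure and $\epsilon>0$, we have $K(F)\le C'/\epsilon$ with probability at least $1-\epsilon-o(1)$.
For such $F$, a trial succeeds with probability at least $e^{-C'/\epsilon}$, and its output law $P'_r$
given success satisfies $\E_r\KL(U_F\|P'_r)\le C'/\epsilon$.
\end{corollary}

\begin{proof}
The fair coin has $\bar K\le n\ln2$. Take $T=\lceil\ln n/\ln(1/\lambda)\rceil$. A recursive call at
depth $t$ corresponds to a path through $t$ distinct clauses and $t+1$ distinct variables. The
expected number of these paths in $F$ is at most $n(\alpha k^2)^t$. So, with high probability, the
number of paths with $t\le T$ is below a fixed polynomial. The estimator enumerates the paths up to
this limit, and uses the fair coin if the limit is exceeded. Otherwise it evaluates $q_T$ in rational
arithmetic, which takes polynomial time. The bound on $K(F)$ follows from~\eqref{eq:main}. Finally,
$P'_r\ge P_r$ pointwise, so $\E_r\KL(U_F\|P'_r)\le K(F)$.
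\end{proof}

Since $F$ is satisfiable with high probability, conditioning on satisfiability changes nothing. The
conjecture of~\cite{Dias} asks only that $K(F)/\log n$ be bounded in probability.

\begin{remark}[Limits of the theorem]\label{rem:limits}
Some restriction on the formula is needed, since logarithmic cost on all satisfiable 3-CNF formulas
would give $\mathrm{NP}=\mathrm{RP}$~\cite{Dias}. The order of the density in (a) is also needed. For
fixed $T$, the refined fair coin agrees with $T$ rounds of ordinary belief propagation up to $o(1)$,
at all but $o(n)$ variables. Let $k$ be large and $\rho_0\le k\alpha/2^k\le k\ln2-3\ln k$, for a
suitable absolute constant $\rho_0$. By~\cite[Theorems 2.4 and 2.7]{CP12}, there is a linear range
of steps in which most true marginals are within $2^{-k/2}$ of $0$ or $1$, while most
belief-propagation marginals lie in $[0.49,0.51]$, whatever $T$ is. So~\eqref{eq:main} fails at these
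densities for every $\lambda<1$.
\end{remark}

\section*{One round of refinement}\label{sec:round}

Let $g(x,y)=x\ln(x/y)-x+y\ge0$, with $g(0,y)=y$. The \emph{total correlation} $\TC$ of a list of
random variables is the divergence of their joint law from the product of their marginals. For laws
$\mu,Q$ on $\{0,1\}^{k-1}$, put
\[
\Gamma(\mu,Q)=\sum_yg\bigl(1-\mu(y),1-Q(y)\bigr)=\sum_y(1-\mu(y))\ln\frac{1-\mu(y)}{1-Q(y)}.
\]
A subscript $a$ on a law denotes its marginal on the tuple $a$. The first lemma says that the errors
of different clauses add, with no cross terms.

\begin{lemma}[Averaging over signs]\label{lem:signs}
Let $\sigma\sim\mu$ be a random assignment and $Q$ a product law. Turn tuples $a_1,\dots,a_j$, each
of $k-1$ distinct variables, into clauses by independent uniform signs. Let $W$ be the
$\mu$-probability that all these clauses hold, and $\hat W=\prod_iQ(a_i\text{ holds})$. Then
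\[
\E\,g(W,\hat W)\le\TC(\sigma_{a_1},\dots,\sigma_{a_j})
+\kappa(1-\kappa)^{j-1}\sum_i\Gamma(\mu_{a_i},Q_{a_i}).
\]
Moreover, $\Gamma(\mu_a,Q_a)\le\KL(\mu_a\|Q_a)$ for every tuple $a$.
\end{lemma}

\begin{proof}
Identify the signs of $a_i$ with the pattern $y_i\in\{0,1\}^{k-1}$ that the clause forbids. Consider
the channel that maps a pattern to a uniformly random different pattern. Apply it independently to
each $\sigma_{a_i}$, obtaining $Y=(Y_i)$, and to independent samples of the $Q_{a_i}$, obtaining
$\hat Y$. The laws of $Y$ and $\hat Y$ are $(\kappa/(1-\kappa))^j$ times $W(y)$ and $\hat W(y)$
respectively. Both $W$ and $\hat W$ have mean $(1-\kappa)^j$. Therefore
\[
\E\,g(W,\hat W)=(1-\kappa)^j\KL(Y\|\hat Y)
=(1-\kappa)^j\Bigl(\TC(Y_1,\dots,Y_j)+\sum_i\KL(Y_i\|\hat Y_i)\Bigr).
\]
Data processing bounds the total correlation, and
$\KL(Y_i\|\hat Y_i)=\frac\kappa{1-\kappa}\Gamma(\mu_{a_i},Q_{a_i})$. For the last claim, a channel
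whose rows are pairwise within total variation $\delta$ multiplies divergences by at most
$\delta$~\cite{CIR}. Here $\delta=\kappa/(1-\kappa)$.
\end{proof}

\begin{lemma}[Pinning]\label{lem:pin}
Let $G$ be satisfiable, on $N$ variables, and list the $L=j(k-1)$ entries of $j$ independent uniform
tuples of $k-1$ distinct variables. The expected total correlation of their values given $s$ pins,
summed over $0\le s\le N$, is at most $2L^3$.
\end{lemma}

\begin{proof}
The list has a repeated variable with probability at most $L^2/(2N)$, and its total correlation is
always at most $L$. This case contributes at most $L^3$. Let $h_s$ be the mean conditional entropy of
an unpinned variable given $s$ pins, with $h_s=0$ for $s\ge N$. It is non-increasing and at most $1$.
Given that there is no repetition and that $l$ entries are unpinned, the chain rule gives expected
total correlation $\sum_{i<l}(h_s-h_{s+i})\le\sum_{i<L}(h_s-h_{s+i})$. The sum over $s$ telescopes to
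at most $L^2$.
\end{proof}

Let $\cG$ be a class of satisfiable formulas that is closed under $G\mapsto G-v$. We use two
conditions, with constants $\nu\ge1+\kappa$ and $\gamma$. Each is required for every admissible $G$.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{New clauses leave many solutions.} Let $J$ be a list of $j\le\ln n$ independent random
$(k-1)$-clauses on the variables of $G$. There is an event $\cN$, determined by $(G,J)$, such that
\[
\Pr[G\in\cG\text{ and }\cN\text{ fails}]\le n^{-3/2},\qquad
\E_J\bigl[1/U_G(J);\,\cN\bigr]\le\nu^j\quad\text{whenever }G\in\cG.
\]
\item \emph{A clause passes on a bounded multiple of the error.} Let $q$ be any smoothed rule, $\rho$
be $s$ pins of $G$, and $a$ a uniform tuple of $k-1$ distinct variables. Put $\mu=U_G(\cdot\mid\rho)$
and $Q=\bigotimes_wq(G,\rho,w)$, and let $\tau$ be the total correlation of the bits of $\mu_a$. Then
\[
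\E[\Gamma(\mu_a,Q_a);\,\cG]\le\gamma\,\E[e_s(G,q);\,\cG]+8\,\E[\tau;\,\cG]+n^{-3/2}.
\]
\end{enumerate}
Write $\eps_w=\KL(\mu_w\|Q_w)$, which is $0$ for pinned $w$. By Lemma~\ref{lem:signs},
\begin{equation}\label{eq:basic}
\Gamma(\mu_a,Q_a)\le\KL(\mu_a\|Q_a)=\tau+\sum_{w\in a}\eps_w.
\end{equation}
So (C2) always holds with $\gamma=k-1$. To reach density $c\,2^k/k$ we shall need $\gamma$ independent
of $k$.

\begin{proposition}[Contraction]\label{prop:contract}
If (C1) and (C2) hold and
\begin{equation}\label{eq:lambda}
\gamma\kappa k\alpha\,\exp\bigl(k\alpha(\nu-1-\kappa)/2\bigr)<\lambda<1,
\end{equation}
then~\eqref{eq:main} holds.
\end{proposition}

\begin{proof}
For $0\le t\le T$, let $\Delta_t$ be the largest value of $\E[K(G,q_t);\cG]$ over admissible $G$ on
$n-T+t$ variables. Then $\Delta_0\le\bar K(q)+4\eta n$, and it suffices to show
$\Delta_{t+1}\le\lambda\Delta_t+O(1)$.

Let $F$ be admissible, with $M$ clauses on $N+1$ variables, where $N=n-T+t$. Fix $v$, put $G=F-v$, and
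condition on the lengths $j_0,j_1$ of $J_0,J_1$. Then $G$ is admissible, the $J_b$ are lists of
independent random $(k-1)$-clauses, and $G,J_0,J_1$ are independent.

Suppose that $F\in\cG$, so that $G\in\cG$. Let $\rho$ assign $s$ variables other than $v$, with
$U_G(\rho)>0$, and put $W_b=U_G(J_b\mid\rho)$. The true marginal $\pi$ of $v$ is proportional to
$(W_0,W_1)$, and
\[
U_F(\rho)=U_G(\rho)\,\frac{W_0+W_1}{U_G(J_0)+U_G(J_1)}.
\]
As $q_t$ is smoothed, $\hat W_b=0$ implies $W_b=0$. If $W_0+W_1>0$, the law $\hat\pi$ proportional to
$(\hat W_0,\hat W_1)$ satisfies
\[
(W_0+W_1)\KL(\pi\|\hat\pi)=\sum_bg(W_b,\hat W_b)-g(W_0+W_1,\hat W_0+\hat W_1)\le\sum_bg(W_b,\hat W_b).
\]
So the mean error of $q_{t+1}$ at $v$, under $s$ pins of $F$ that avoid $v$, is at most
\begin{equation}\label{eq:split}
4\eta+\sum_b\frac{\E_\rho\,g(W_b,\hat W_b)}{U_G(J_{1-b})},
\end{equation}
where $\rho$ now denotes $s$ pins of $G$. In each term we have kept only the part of the denominator
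that, given $G$, is independent of the numerator.

We use~\eqref{eq:split} when $j_0,j_1\le\ln n$ and $\cN$ holds for both lists. The remaining case has
overall probability $O(n^{-3/2})$ and error at most $2\ln n$ per step, so it contributes $o(1)$ in
total. In the term $b$, keep only the restrictions that $G\in\cG$ and that $\cN$ holds for $J_{1-b}$.
Averaging over $J_{1-b}$ gives a factor at most $\nu^{j_{1-b}}$, by (C1). Next average over $J_b$ with
Lemma~\ref{lem:signs}, apply (C2), and sum over $0\le s\le N$. The total correlation of the tuples is
at most that of all their bits, so Lemma~\ref{lem:pin} bounds both kinds of correlation term. The term
$b$ thus contributes at most
\[
\nu^{j_{1-b}}\Bigl(\gamma\kappa\,j_b(1-\kappa)^{j_b-1}\Delta_t+O(j_b^3)\Bigr).
\]
Each clause of $F$ joins $J_b$ with probability $x=k/(2N+2)$, and $Mx\le k\alpha/2+o(1)$. Hence
$\E[\nu^{j_{1-b}}j_b^3]=O(1)$ and
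\[
\E\bigl[\nu^{j_{1-b}}j_b(1-\kappa)^{j_b-1}\bigr]=Mx\bigl(1+x(\nu-1-\kappa)\bigr)^{M-1}
\le\tfrac{k\alpha}2\,e^{k\alpha(\nu-1-\kappa)/2}+o(1).
\]
Add the two terms, average over $v$, and use~\eqref{eq:lambda}.
\end{proof}

\section*{Random formulas with wide clauses}\label{sec:large}

This section proves Theorem~\ref{thm:main}(a), so $k\ge30$. Let $H$ consist of $M\le2cN2^k/k$
independent random clauses on $N$ variables, each of a prescribed width $k$ or $k-1$. This covers the
formulas $G$ and $(G,J)$ of (C1). Call $H$ \emph{good} if $Z(H)\ge2^Ne^{-N/k}$ and every set of
$s\le N/k$ clauses contains at least $s$ variables. The second property fails with probability at most
\begin{equation}\label{eq:hall}
\sum_{k-1\le s\le N/k}\binom Ns\binom Ms\Bigl(\frac sN\Bigr)^{s(k-1)}
\le\sum_s\Bigl(e^22^k\bigl(\tfrac sN\bigr)^{k-3}\Bigr)^s
\le\sum_s\Bigl(\frac sN\Bigr)^s=O(N^{2-k}).
\end{equation}
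The first property will be established by induction on the clauses. We begin by comparing a uniform
solution with an assignment that is independent of the signs.

\begin{lemma}[Literals under a uniform solution]\label{lem:dom}
Fix $j\le\sqrt N$ clauses of $H$, condition on their tuples, and mark $f$ of their literals. Then
\[
\E\bigl[U_H(\text{all marked literals are false});\,H\text{ good}\bigr]\le2\cdot6^j2^{-f}+e^{-N/k}.
\]
\end{lemma}

\begin{proof}
Given a good $H$ and a solution $\sigma$, we grow a list $\cT$ of clauses and a list
$X=(x_1,x_2,\dots)$ of equally many variables. Each clause of $\cT$ is matched to a different variable
of $X$ that it contains. When a clause is added, Hall's condition provides an augmenting path, which
appends exactly one variable to $X$. We choose the path by a fixed rule that sees only the tuples
of $\cT$.

First add the $j$ fixed clauses. Then, for $i=1,2,\dots$, as long as $i\le|X|$, add in order of index
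every new clause that contains $x_i$ and has no true literal outside $\{x_1,\dots,x_i\}$. Abort as soon
as these steps have added $\lfloor N/(2k)\rfloor$ clauses.

A \emph{transcript} records the indices and tuples of the clauses added at each step. It determines
$X$. Its \emph{weight} is the probability, for a fixed assignment, that these clauses have the recorded
tuples and that the literals required to be false are false. The weight does not depend on the
assignment. For $i\le N/k$, a random clause qualifies at step $i$ with probability at most
\[
\frac kN\Bigl(\frac{1+1/k}2\Bigr)^{k-2}\le\frac\delta M,\qquad\delta=8ec.
\]
A transcript with $s$ clauses has at most $j+s$ steps. These transcripts therefore have total weight
at most
\begin{equation}\label{eq:weight}
\sum_{n_1+\dots+n_{j+s}=s}\ \prod_i\frac{\delta^{n_i}}{n_i!}=\frac{(\delta(j+s))^s}{s!}\le e^j(e\delta)^s.
\end{equation}
Since $Z(H)\ge2^Ne^{-N/k}$, aborted explorations contribute at most
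$e^{N/k+j}(e\delta)^{\lfloor N/(2k)\rfloor}\le e^{-N/k}$ to the expectation.

Now fix a transcript that ends without aborting, with $s$ clauses. Let $\Omega$ be the set of
assignments under which every clause outside $\cT$ has a true literal outside $X$. It depends only on
the clauses outside $\cT$. Every solution with this transcript lies in $\Omega$: a satisfied clause
with no true literal outside $X$ meets $X$, and is added no later than the step of its last variable
in $X$. Moreover, when $\cT$ has the recorded tuples, any member of $\Omega$ becomes a solution if
each variable of $X$ is set to satisfy its matched clause. So $Z(H)\ge2^{-j-s}|\Omega|$.

Consequently, the $U_H$-probability of this transcript with all marked literals false is at most
$2^{j+s}$ times the fraction of $\Omega$ on which the recorded conditions hold and the marked
literals are false. Averaging over the clauses of $\cT$, with $\Omega$ fixed, turns this fraction
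into $2^{-f}$ times the weight. By~\eqref{eq:weight}, the sum over transcripts is at most
$(2e)^j2^{-f}\sum_s(2e\delta)^s\le2\cdot6^j2^{-f}$.
\end{proof}

Divide the positions of each clause into consecutive \emph{cells} of size two, the last having size
three if the width is odd. A cell is \emph{tight} under a solution $\sigma$ if all literals of its
clause outside the cell are false. A clause has at most one tight cell. The tight cells form a
hypergraph on the variables. A component is \emph{plain} if no two distinct variables of a clause are
joined, in that component, by a path of tight cells from other clauses. A variable is \emph{$s$-bad}
if its component has at least $s$ cells or is not plain. Put $L=\lceil\ln N\rceil$.

\begin{lemma}[Small components]\label{lem:comp}
With $\sigma\sim U_H$, the probability that $H$ is good and that, for some $1\le s\le L$, more than
$(100^{-s}+N^{-2/3})N$ variables are $s$-bad, is $N^{-\omega(1)}$.
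\end{lemma}

\begin{proof}
A \emph{configuration} specifies the indices and tuples of at most $L$ clauses, and marks one cell in
some of them. It \emph{occurs} if the clauses have these tuples and the marked cells are tight. If it
has $j$ clauses and $j'$ marked cells, its weight is $6^j2^{-(k-4)j'}$ times the probability of its
tuples.

Take a family of configurations of total weight at most $A$. Let $Y$ be the largest number of them
that occur on disjoint sets of clauses, and put $r=L^2$. There are $e^{O(L^4)}$ ordered $r$-tuples of
disjoint configurations. Applying Lemma~\ref{lem:dom} to each gives
$\E[Y(Y-1)\cdots(Y-r+1);H\text{ good}]\le2A^r+1$. By Markov's inequality,
\begin{equation}\label{eq:Y}
\Pr\bigl[H\text{ good},\ Y\ge4A+N^{1/4}\bigr]\le3\cdot2^{-r}=N^{-\omega(1)}.
\end{equation}

Let $d=kM/N\le2c\,2^k$. First take the family of $s$ clauses whose marked cells form a connected
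hypergraph. Explore it from one of $N$ roots, through at most $2s+1$ variables. As
in~\eqref{eq:weight}, the probabilities of the tuples sum to at most $N(d(2s+1))^s/s!\le N(3ed)^s$. So
we may take $A=N(1600c)^s$. Delete the cells of a maximal disjoint collection of occurrences. Every
remaining component has fewer than $s$ cells, hence at most $2s-1$ variables. If it lies in an original
component with at least $s$ cells, it contains one of the at most $(2s+1)Y$ variables of the deleted
cells. Outside the event in~\eqref{eq:Y}, the number of variables in components with at least $s$
cells is therefore at most
\[
4s^2Y\le16s^2(1600c)^sN+4s^2N^{1/4}\le100^{-s}N+4L^2N^{1/4}.
\]

Next take the family consisting of a path of fewer than $L$ marked cells between two distinct
variables, together with an unmarked clause containing both. Its weight is at most
\[
\sum_{s\ge1}N\bigl(2d\cdot6\cdot2^{4-k}\bigr)^s\,\frac{6Mk^2}{N(N-1)}=O(1).
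\]
Each non-plain component with fewer than $L$ cells gives an occurrence, all of whose clauses meet that
component. So the component meets one of the at most $LY$ clauses of a maximal disjoint collection.
Outside the event in~\eqref{eq:Y}, these components contain at most $2kL^2Y=O(L^2N^{1/4})$ variables.
A union bound over the $L+1$ families completes the proof.
\end{proof}

Put $S=\lfloor\ln N/(2\ln100)\rfloor$. Call $H$ \emph{loose} if it is satisfiable and, for each
$1\le s\le S$, at most $32^{-s}N$ variables have a value of $U_H$-probability below $4^{-s}$.

\begin{lemma}[Few variables are strongly biased]\label{lem:loose}
The probability that $H$ is good but not loose is $N^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Let $X$ be a plain component under $\sigma$. It has no cycle, since removing one cell from a cycle
leaves a forbidden path. Also, a clause that meets $X$ does so within a single cell. Indeed, if the
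clause has no tight cell in $X$, a path between two of its variables is forbidden. If it has one, a
shortest path to that cell from another of its variables is forbidden.

It follows that the tightness of every cell meeting $X$ is determined by $\sigma$ outside $X$. Hence
every solution that agrees with $\sigma$ outside $X$ has the same plain component $X$. These solutions
correspond to the assignments of $X$ that put a true literal in each tight cell. Both values of any
$w\in X$ occur among them: root the tree at $w$, and satisfy each cell by one of its child variables.

Thus the solutions for which $w$ is not $s$-bad split into classes of size at most $2^{2s-1}$, each
containing both values of $w$. If $U_H(w\text{ is $s$-bad})\le1/2$, both values therefore have
probability at least $4^{-s}$. By Lemma~\ref{lem:comp} and Markov's inequality, all good $H$ outside a
set of probability $N^{-\omega(1)}$ satisfy
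\[
\frac1N\sum_wU_H(w\text{ is $s$-bad})\le100^{-s}+2N^{-2/3}\le\tfrac32\,100^{-s}\qquad(1\le s\le S).
\]
Then at most a fraction $3\cdot100^{-s}\le32^{-s}$ of the terms exceed $1/2$.
\end{proof}

From now on in this section, $\cG$ is the class of all satisfiable formulas.

\begin{lemma}[Adding clauses]\label{lem:C1}
$H$ is good with probability $1-O(N^{-9})$, and (C1) holds with $\nu=1+5\kappa$.
\end{lemma}

\begin{proof}
Let $H_i$ consist of the first $i$ clauses, and suppose that it is loose. Let $u$ be the
$U_{H_i}$-probability that the next clause holds. Let $s^*$ be the least $s\ge1$ such that this clause
contains a variable whose values both have probability at least $4^{-s}$. Call the clause \emph{safe}
if $s^*\le S$. We have $u\ge4^{-s^*}$, and $\Pr[s^*>s]\le32^{-s(k-1)}$ for $s\le S$. In particular the
clause is unsafe with probability $O(N^{-10})$. The uniform signs give $\E(1-u)\le\kappa$, and
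$1/u\le1+4(1-u)$ when $s^*=1$. Hence
\begin{equation}\label{eq:safe}
\E[1/u;\,\text{safe}\mid H_i]\le1+4\kappa+\sum_{s\ge1}4^{s+1}32^{-s(k-1)}\le1+5\kappa.
\end{equation}

Let $\cA_i$ be the event that $H_0,\dots,H_{i-1}$ are loose and the first $i$ clauses are safe.
Iterating~\eqref{eq:safe} gives $\E[2^N/Z(H_i);\cA_i]\le(1+5\kappa)^i\le e^{20cN/k}$. By Markov's
inequality and~\eqref{eq:hall}, the probability that $\cA_i$ holds and $H_i$ is not good is
$O(N^{-10})$. With Lemma~\ref{lem:loose}, this gives $\Pr[\cA_i\setminus\cA_{i+1}]=O(N^{-10})$. So, with
probability $1-O(N^{-9})$, the event $\cA_M$ holds and $H$ is good. For (C1), take $H=(G,J)$ and
$\cN=\cA_M$, and iterate~\eqref{eq:safe} over the clauses of $J$.
\end{proof}

It remains to remove the factor $k$ in (C2). When few variables are unpinned, few of the $\eps_w$
in~\eqref{eq:basic} are non-zero. When many are unpinned, the clause is likely to hold whatever the
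value of any one of them.

\begin{lemma}[Wide clauses damp errors]\label{lem:C2}
Condition (C2) holds with $\gamma=1400$.
\end{lemma}

\begin{proof}
Call $w$ \emph{balanced} if $\mu_w(1)\in[1/4,3/4]$. Let $b$ be the number of balanced variables in $a$,
and $\eps^*$ the mean of $\eps_w$ over them, with $\eps^*=0$ if $b=0$. Write
$\Gamma=\Gamma(\mu_a,Q_a)$ and $\eps_a=\sum_{w\in a}\eps_w$. We first show that
\begin{equation}\label{eq:point}
\Gamma\le8\tau+8(13/16)^b\eps_a+644\,\eps^*.
\end{equation}
Let $P$ be the product of the marginals of $\mu_a$, so that $\KL(\mu_a\|P)=\tau$ and
$\KL(P\|Q_a)=\eps_a$. Let $z$ be the largest atom of $P$ or $Q_a$. We have
\[
\frac{(x-y)^2}{2\max(x,y)}\le g(x,y)\le\frac{(x-y)^2}y.
\]
If $z\le1/2$, it follows that
\[
\Gamma\le2\|\mu_a-Q_a\|_2^2\le4\|\mu_a-P\|_2^2+4\|P-Q_a\|_2^2\le8\tau+8z\eps_a.
\]
If $z>1/2$, the same final bound follows from~\eqref{eq:basic}.

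Suppose that $\eps^*\le1/128$. By Pinsker's inequality, the mean of $\max_xQ_w(x)$ over the balanced
$w\in a$ is at most $3/4+1/16$. The inequality of arithmetic and geometric means gives
$z\le(13/16)^b$, and~\eqref{eq:point} follows. Suppose instead that $\eps^*>1/128$, and choose a
balanced $w\in a$ with $\eps_w\le\eps^*$. With $y=\min_xQ_w(x)$, we have
$\eps_w\ge\frac14\ln(1/y)-\ln2$. At most one atom of $Q_a$ exceeds $1/2$, and it is at most $1-y$.
Therefore
\[
\Gamma\le\sum_{x\in\{0,1\}^{k-1}}\ln\frac1{1-Q_a(x)}\le2+\ln\frac1y\le5+4\eps^*\le644\,\eps^*.
\]
This proves~\eqref{eq:point}.

Let $\phi=1-s/N$, and let $\bar\eps$ be the mean of $\eps_w$ over the unpinned variables, so that
$\E_\rho\bar\eps=e_s(G,q)$. If $\phi\le1/k$, then $\E_a\eps_a=(k-1)\phi\bar\eps\le\bar\eps$,
and~\eqref{eq:basic} suffices. Let $\phi>1/k$.

We claim that at least half of the unpinned variables are balanced, except with probability
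$O(N^{-9})$. Let $\sigma$ be the solution that supplies the pins, and $R$ the fraction of unpinned
variables that are $1$-bad under it. By Lemmas~\ref{lem:comp} and~\ref{lem:C1}, at most $N/50$
variables are $1$-bad, except with probability $O(N^{-9})$. The unpinned set is independent of
$(G,\sigma)$, so Hoeffding's inequality gives $\Pr[R>1/8]=O(N^{-9})$. A variable that is not $1$-bad
can be flipped on its own. Hence an unpinned variable that is not balanced is $1$-bad with conditional
probability above $1/2$. If more than half of the unpinned variables are of this kind, then
$\E[R\mid G,\rho]>1/4$, and so $\Pr[R>1/8\mid G,\rho]\ge1/8$. The claim follows.

On the exceptional event, \eqref{eq:basic} gives $\Gamma\le\tau+2k\ln n$, which is within the
allowance in (C2). Otherwise $\E_a\eps^*\le2\bar\eps$. Also, replacing the entries of $a$ by independent
uniform variables costs at most a factor $2$, so
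\[
8\,\E_a\bigl[(13/16)^b\eps_a\bigr]\le16(k-1)\,\phi\,(1-3\phi/32)^{k-2}\,\bar\eps\le66\,\bar\eps.
\]
Averaging~\eqref{eq:point} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:C1}, $F\in\cG$ with high probability. Since $\kappa k\alpha\le2c$,
Lemmas~\ref{lem:C1} and~\ref{lem:C2} make the left side of~\eqref{eq:lambda} at most
$2800c\,e^{4c}<1/2$. Apply Proposition~\ref{prop:contract}.
\end{proof}

\section*{An unconditional theorem for random 3-SAT}\label{sec:three}

Now $k=3$ and $\kappa=1/4$, and (C2) holds with $\gamma=2$. We verify (C1) through a one-sided bound
on the odds of a literal. Recursions with extremal boundary values are also used
in~\cite{MS07,CCG}; here the upper and lower bounds need not meet.

Put $h(x,y)=1+xy/(1+x+y)$, with $h(x,\infty)=h(\infty,x)=1+x$ and $h(\infty,\infty)=\infty$. This
function is increasing and concave in each argument, and
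\[
\frac1{h(x,y)}=1-\frac x{1+x}\cdot\frac y{1+y},\qquad h(x,y)\le1+\min(x,y).
\]
In a 3-CNF formula $F^+$, the \emph{depth-$t$ tree} of a literal $\ell$ has root $\ell$. A node $\ell'$
at depth less than $t$ has a pair of children $\ell_1,\ell_2$ for each clause
$\neg\ell'\vee\ell_1\vee\ell_2$. Nodes at depth $t$ get the value $\infty$. Every other node gets the
product of $h$ over the values of its pairs of children, which is $1$ if it has none. The value
$Y_t(\ell)$ of the root is non-increasing in $t$.

\begin{lemma}[Odds of a literal]\label{lem:odds}
Suppose that the nodes of the depth-$t$ tree of $\ell$ have distinct variables. Let $H$ be a
satisfiable formula made of some clauses of $F^+$ and of other clauses that avoid these variables. Then
$U_H(\ell\text{ is false})\le Y_t(\ell)/(1+Y_t(\ell))$.
\end{lemma}

\begin{proof}
We use induction on $t$. There is nothing to prove if $Y_t(\ell)=\infty$. Delete the variable of $\ell$
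and its clauses, obtaining $H'$. At most $Z(H')$ solutions of $H$ make $\ell$ false. Those that make
$\ell$ true correspond to the solutions of $H'$ together with a clause $\ell_1\vee\ell_2$ for each clause
$\neg\ell\vee\ell_1\vee\ell_2$ of $H$. Add these clauses one at a time. Each time, apply the induction
hypothesis to $\ell_1$ and then, if $\ell_1$ can be false, to $\ell_2$ with the unit clause $\neg\ell_1$
added. This shows that a fraction at least $1/h(Y_{t-1}(\ell_1),Y_{t-1}(\ell_2))>0$ of the solutions
survives. So at least $Z(H')/Y_t(\ell)$ solutions of $H$ make $\ell$ true.
\end{proof}

Let $r=\lceil2\log_2\ln n\rceil$. Put $Y(\ell)=Y_r(\ell)$ if the depth-$r$ tree has distinct variables,
and $Y(\ell)=\infty$ otherwise. A primed sum runs over literals with finite $Y$.

\begin{lemma}[Typical odds]\label{lem:typical}
With high probability, $F^+=F_n(1/2)$ is satisfiable and has the following properties.
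\begin{enumerate}[label=(\roman*)]
\item Every variable lies in at most $\ln n$ clauses.
\item At most $n^{1/10}$ literals have $Y(\ell)=\infty$.
\item $(2n)^{-1}\sum'_\ell Y(\ell)\le\ln n$.
\item $(2n)^{-2}\sum'_{\ell,\ell'}h(Y(\ell),Y(\ell'))\le1.605$.
\end{enumerate}
\end{lemma}

\begin{proof}
Random 3-SAT is satisfiable with high probability below density $1.63$~\cite{BFU}, and (i) is a binomial
tail bound.

Consider the Galton--Watson tree in which each node has $\mathrm{Poisson}(3/4)$ pairs of children. On it,
let $x_t=\Pr[Y_t=\infty]$ and $y_t=\E[Y_t\mid Y_t<\infty]$. Poisson thinning, and Jensen's inequality in
each argument of $h$, give
\[
x_{t+1}=1-e^{-3x_t^2/4},\qquad
y_{t+1}\le\exp\Bigl(\frac34\Bigl[(1-x_t)^2\frac{y_t^2}{1+2y_t}+2x_t(1-x_t)y_t\Bigr]\Bigr).
\]
Since $x_0=1$, we have $\frac34x_t\le(3/4)^{2^t}$, so $x_r=n^{-\omega(1)}$. The first values are
\[
x_1=0.5276\ldots,\ \ y_1=1;\qquad x_2=0.1884\ldots,\ \ y_2\le1.54;\qquad x_3\le0.027,\ \ y_3\le1.9.
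\]
If $x_t\le0.027$ and $y_t\le2$, the exponent above is at most $0.681<\ln2$. So $y_t\le2$ for all $t$. The
number $y=\limsup_ty_t$ satisfies $y\le\psi(y)$, where $\psi(y)=\exp(3y^2/(4+8y))$. The function $\psi$ is
convex, with $\psi(1.57)<1.563$ and $\psi(2)<1.83$. Hence $y<1.57$, and $h(y_t,y_t)<1.596$ for large $t$.

In $F^+$, property (i) limits a depth-$r$ tree to $n^{o(1)}$ nodes. Expose the tree breadth first, up to
this limit. While its variables are distinct, the number of child pairs of the next node is binomial, with
$n/2-O(n^{o(1)})$ trials and success probability $\frac3{2n}(1+O(n^{-1+o(1)}))$. Each new node repeats a
variable with probability at most $n^{-1+o(1)}$. So a repetition occurs with probability at most
$n^{-1+o(1)}$, and each shape within the limit appears without repetition with at most $1+o(1)$ times its
Galton--Watson probability. It follows that
\[
\Pr[\text{(i)},\,Y(\ell)=\infty]\le n^{-1+o(1)},\qquad\E[Y(\ell);\,\text{(i)},\,Y(\ell)<\infty]\le3.
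\]
Markov's inequality gives (ii) and (iii), and shows that the average in (iii) is bounded in probability.

For (iv), fix constants $B$ and $t$. When $Y(\ell)$ and $Y(\ell')$ are finite,
\[
h(Y(\ell),Y(\ell'))\le\min\bigl\{h(Y_t(\ell),Y_t(\ell')),\,B+1\bigr\}+Y(\ell)Y(\ell')/B.
\]
Indeed, this follows from monotonicity if the left side is at most $B+1$. Otherwise both arguments exceed
$B$, and it follows from $h\le1+\min$. By local convergence at the fixed depth $t$, the average of the
first term over all pairs converges in probability to a limit at most $h(y_t,y_t)+2(B+1)x_t$. The
average of the second term is the square of the average in (iii), divided by $B$. Choose $B$ so that this is
below $0.004$ with probability as close to $1$ as desired, and then choose $t$ so that the limit is below
$1.6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\cG$ consist of the formulas obtained by deleting clauses and variables from some satisfiable $F^+$
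on $V$ with properties (i)--(iv). This class is closed under $G\mapsto G-v$. It contains $F_n(\alpha)$ with
high probability, because $F_n(\alpha)$ is distributed as a prefix of $F_n(1/2)$.

For each $G\in\cG$ fix such an $F^+$, and compute $Y$ in it. Let $J$ have clauses
$\ell_{2i-1}\vee\ell_{2i}$ for $i\le j\le\ln n$. Put $Y'_i=\infty$ if the depth-$r$ tree of $\ell_i$
contains the variable of an earlier literal of $J$, and $Y'_i=Y(\ell_i)$ otherwise. Let
$h_i=h(Y'_{2i-1},Y'_{2i})$, and let $\cN$ be the event that every $h_i$ is finite. Adding the clauses of $J$
in order and applying Lemma~\ref{lem:odds} to their literals gives $1/U_G(J)\le\prod_ih_i$ on $\cN$.

By (i), a given variable lies in the trees of $n^{o(1)}$ literals. Given the earlier literals, $\ell_i$ takes
each value with probability at most $(1+o(1))/(2n)$. By (ii), it therefore has $Y'_i=\infty$ with
conditional probability $O(n^{-9/10})$. A factor $h_i$ is infinite only if both of its arguments are, so $\cN$
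fails with probability $O(n^{-9/5}\ln n)\le n^{-3/2}$. Use (iv) when both arguments are finite, and (iii)
when exactly one is. Given the earlier clauses, we obtain
\[
\E[h_i;\,h_i<\infty]\le1.605\,(1+o(1))+O(n^{-9/10}\ln n)\le1.61.
\]
Thus (C1) holds with $\nu=1.61$. With $\gamma=2$ and $k\alpha\le3/2$, the left side of~\eqref{eq:lambda} is at
most $\frac34e^{0.27}<0.983$. Apply Proposition~\ref{prop:contract}.
\end{proof}

\section*{Conclusion and future work}

\emph{Findings.} In the ranges of Theorem~\ref{thm:main}, an estimator need not be accurate to order
$\log n/n$ to begin with. Refinement contracts its errors geometrically. What remains comes from
correlations between the neighbours of the decided variable, and sums to a constant over the whole run.
The resulting trial succeeds with constant probability and still reports the exact probability of its
output, given the order.

\emph{Further work.} Proposition~\ref{prop:contract} applies to every $k\ge3$, so better constants in (C1)
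or (C2) widen the range directly. The density $3.86$ suggested for belief propagation in~\cite{Dias} will
probably require an analysis of many rounds at once, since~\eqref{eq:split} gives up a constant factor in
each. We also leave open whether ordinary belief propagation has logarithmic cost up to a density of order
$2^k/k$.

\end{document}
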